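# Regularized Modal Regression with Bounded and Heavy-Tailed Inputs: Optimal Rates and Moment Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized modal regression (RMR) fits a linear predictor by maximizing a penalized kernel estimate of the residual density at zero. For bounded inputs and a linear conditional mode, Wang, Chen, Cai, Shen and Huang proved excess risk bounds of order $(\ln p/n)^{1/7}$ for the $\ell_1$ penalty and $n^{-q/(4q+3)}$ for the $\ell_q$ penalty, $1<q\le2$. We raise both exponents to $2/7$ for the same estimator, assuming neither bounded inputs nor a linear mode. We then determine how the best exponent depends on the tails of the inputs. If the dual norm of the input has a moment of order $\alpha>0$, the exponent is $\min\{\frac27,\frac{\alpha}{\alpha+2}\}$. If only the individual features have moments of order $\alpha>1$, then $\ell_1$-penalized RMR can be inconsistent, while a new multilevel criterion attains $\min\{\frac27,\frac{2(\alpha-1)}{6\alpha-5},\frac{\alpha-1}{\alpha}\}$. For $p\ge n$, minimax lower bounds match these rates up to constants, except for a logarithmic factor at one critical value of $\alpha$ in each family.

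## 1 Introduction

Modal regression predicts the most likely value of an output $Y$ given an input $X\in\mathbb R^p$ [2]. It needs no moment or symmetry condition on the noise, which makes it attractive for skewed and contaminated data.

Asymptotic theory in fixed dimension is available for linear models [3, 4] and for local nonparametric estimators [5]. Feng, Fan and Suykens [6] formulated the problem as empirical risk minimization. Wang et al. [1] added an $\ell_q$ penalty and obtained the bounds quoted above, which depend at most logarithmically on $p$. Their Theorem 2 is the starting point of this paper.

Later work treats additive models [8] and kernel expansions [7]. The exponent in [7] approaches $1/5$ as the entropy exponent of the class tends to zero. Faster Lasso-type rates hold when the conditional density belongs to a known parametric family and restricted strong convexity is assumed [9]. Heavy-tailed inputs have been studied in sparse mean regression; see [10] and its references.

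To our knowledge, two questions remain open. *What is the true rate of RMR in high dimension? How heavy may the tails of the inputs be before this rate is lost, and what replaces it?* Our contributions are as follows.

1) We prove an oracle inequality for RMR with exponent $2/7$. It rests on a contraction inequality in which a randomly shifted kernel is charged for its mean square slope instead of its largest slope.

2) We construct two criteria with several bandwidths for heavy-tailed inputs. Their rates change at moment order $4/5$ for the input norm, and at orders $2$ and $5/4$ for individual features.

3) We prove that no estimator can improve these exponents, even when the conditional mode is exactly linear.

## 2 Regularized Modal Regression

### 2.1 Modal regression

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be independent copies of $(X,Y)$, and let $\rho_x$ be the conditional density of $Y$ given $X=x$. As in [1, 6], a predictor $f$ is evaluated by
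$$\mathcal R(f)=E\,\rho_X(f(X)).$$
The conditional mode $f^*(x)=\arg\max_t\rho_x(t)$ maximizes $\mathcal R$. We write $\mathcal R(w)$ when $f(x)=w^Tx$. For a representing function $\phi$ and a bandwidth $\sigma$, put $\phi_\sigma(u)=\sigma^{-1}\phi(u/\sigma)$ and
$$\mathcal R^\sigma_{\mathbf z}(w)=\frac1n\sum_{i=1}^n\phi_\sigma(y_i-w^Tx_i).$$

### 2.2 Modal regression with coefficient-based regularization

Fix $q\in[1,2]$ and let $\Omega(w)=\|w\|_q^q$. Every estimator in this paper has the form
$$\hat w\in\arg\max_{w\in\mathbb R^p}\big\{\hat{\mathcal R}(w)-\lambda\Omega(w)\big\}\tag{1}$$
for a bounded continuous criterion $\hat{\mathcal R}$ and some $\lambda>0$, so a maximizer exists. RMR is the case $\hat{\mathcal R}=\mathcal R^\sigma_{\mathbf z}$.

Let $q'=q/(q-1)$ and $\|x\|_*=\|x\|_{q'}$, and set
$$\kappa=\begin{cases}\ln(4p),&q=1,\\ 1/(q-1),&1<q\le2,\end{cases}\qquad\nu=\frac\kappa n .$$
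We assume $\nu\le1$ throughout. The analysis in [1] requires $\|X\|_*$ to be bounded. We use one of the weaker conditions
$$(\mathrm N_\alpha):\ E\|X\|_*^\alpha\le1,\qquad\qquad(\mathrm C_\alpha):\ \max_{j\le p}E|X_j|^\alpha\le1.$$
Other constants on the right, and the penalty weights $\tau_j$ of [1], are handled by rescaling the features. Standardized features satisfy $(\mathrm C_2)$.

### 2.3 Criteria for heavy-tailed inputs

**The shell criterion.** Under $(\mathrm N_\alpha)$ we give larger bandwidths to larger inputs, in the spirit of variable kernel estimates [14]. Let
$$S_0=\{\|x\|_*\le2\},\qquad S_l=\{2^l<\|x\|_*\le2^{l+1}\}\ \ (l\ge1),\qquad\sigma_l=(2^{(2+\alpha)l}\nu)^{1/7}.$$
With $J$ the largest integer such that $\sigma_J\le1$, define
$$\hat{\mathcal R}_{\rm N}(w)=\frac1n\sum_{l=0}^J\ \sum_{i:\,x_i\in S_l}\phi_{\sigma_l}(y_i-w^Tx_i).\tag{2}$$

**The multilevel criterion.** Under $(\mathrm C_\alpha)$ every input may have a very large norm, so we attach the bandwidths to resolutions of $w$ instead. Let $q=1$ and $1<\alpha\le2$. For $k>0$, define a random rounding $W_k$ of $w$ by
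$$W_{k,j}=\operatorname{sgn}(w_j)N_j/k,\qquad N_j\sim\text{Poisson}(k|w_j|)\ \text{independently}.$$
Its law is continuous in $w$ in total variation. For this criterion, put
$$k_l=2^l\nu^{-\alpha/(6\alpha-5)},\qquad\sigma_l=(\nu k_l^\alpha)^{1/(5-\alpha)},$$
and let $J\ge0$ be the least integer with $\sigma_J\ge1$. Writing $E_W$ for expectation over the rounding alone, define
$$\hat{\mathcal R}_{\rm C}(w)=E_W\mathcal R_{\mathbf z}^{\sigma_0}(W_{k_0})+\sum_{l=0}^{J-1}\Big[E_W\mathcal R_{\mathbf z}^{\sigma_l}(W_{k_{l+1}})-E_W\mathcal R_{\mathbf z}^{\sigma_l}(W_{k_l})\Big].\tag{3}$$
Finer roundings are estimated with *larger* bandwidths. There are more of them to control, but each changes the prediction less and so tolerates more smoothing. For $\alpha>2$ we use the criterion for $\alpha=2$.

The rounding is a Poisson form of Maurey's empirical method [11]. Its analysis uses the antithetic coupling from multilevel Monte Carlo [12]. Estimating the links of a chain separately also appears in [13].

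## 3 Learning Theory Analysis

This section states the results on approximation ability, robustness and optimality. The proofs are in the supplementary material.

### 3.1 Approximation ability analysis

**Assumption 1** *The function $\phi$ is even and Lipschitz, $0\le\phi\le\phi(0)$, $\int\phi=1$, $\int u^2\phi(u)du<\infty$, and $|\phi'(u)|\le L_\phi/(1+|u|)$ almost everywhere.*

The decay of $\phi'$ is the only addition to the kernel conditions of [1]. It holds for the Gaussian, logistic and sigmoid kernels, and for every compactly supported Lipschitz kernel, including the Epanechnikov kernel.

**Assumption 2** *Each $\rho_x$ is twice continuously differentiable, with $\rho_x\le M$ and $|\rho_x''|\le M$.*

This is the smoothness used in [1]. We do not assume that $f^*$ is linear, or that the mode is unique.

**Definition 1** *A criterion attains the rate $r_n$ if there is a constant $C$, depending only on $\phi$, $M$ and $\alpha$, with the following property. For every $\delta\in(0,1)$, with confidence at least $1-\delta$, every maximizer in (1) with $\lambda\ge Cr_n$ satisfies*
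$$\mathcal R(w)-\mathcal R(\hat w)\le2\lambda\Omega(w)+Cr_n+Cr_n^2\ln(2/\delta)\qquad\text{for all }w\in\mathbb R^p.\tag{4}$$

**Theorem 1** *Let $q\in[1,2]$. Under Assumptions 1–2 and $(\mathrm N_2)$, RMR with $\sigma=\nu^{1/7}$ attains the rate $\nu^{2/7}$.*

When $f^*(x)=w_*^Tx$, take $w=w_*$ and $\lambda=C\sigma^2$ in (4). This gives the following comparison for $\mathcal R(f^*)-\mathcal R(\hat w)$.

| Penalty | Theorem 2 of [1] | Theorem 1 |
|---|---|---|
| $q=1$ | $(\ln p/n)^{1/7}$ | $(\ln p/n)^{2/7}$ |
| $1<q\le2$ | $n^{-q/(4q+3)}$, at best $n^{-2/11}$ | $n^{-2/7}$ |

The confidence level now enters only through a second-order term. The ordinary contraction principle gives the bound $\sigma^2+\sigma^{-2}\sqrt\nu$ on a fixed ball, and hence the exponent $1/4$. Lemma 1 below replaces $\sigma^{-2}$ by $\sigma^{-3/2}$ with no logarithmic loss.

### 3.2 Robustness analysis

We measure robustness by the number of input moments that an estimator needs. Define
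$$\theta_{\rm N}(\alpha)=\min\Big\{\frac27,\frac\alpha{\alpha+2}\Big\},\qquad\theta_{\rm C}(\alpha)=\begin{cases}2/7,&\alpha\ge2,\\[2pt] \dfrac{2(\alpha-1)}{6\alpha-5},&5/4\le\alpha\le2,\\[8pt] \dfrac{\alpha-1}\alpha,&1<\alpha\le5/4.\end{cases}$$
The exponent $\theta_{\rm C}(\alpha)$ is always the smallest of its three expressions.

**Theorem 2** *Let $q\in[1,2]$ and $\alpha>0$. Under Assumptions 1–2 and $(\mathrm N_\alpha)$, the criterion (2) attains the rate $\nu^{\theta_{\rm N}(\alpha)}$ if $\alpha\ne4/5$, and $\nu^{2/7}\ln(e/\nu)$ if $\alpha=4/5$.*

The rate for bounded inputs therefore survives even when $\|X\|_*$ has infinite mean. In high dimension, however, a moment bound on $\|X\|_\infty$ is far stronger than moment bounds on the features. The latter do not suffice for RMR.

**Theorem 3** *Let $q=1$, $\alpha\ge1$ and $p\ge(2n)^\alpha+1$. There is a distribution satisfying Assumption 2 and $(\mathrm C_\alpha)$, with $f^*(x)=x_1$, such that almost surely RMR has $\mathcal R(f^*)-\mathcal R(\hat w)\ge c$ for all $\lambda,\sigma>0$. Here $c>0$ depends only on $M$.*

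The multilevel criterion avoids this failure.

**Theorem 4** *Let $q=1$ and $\alpha>1$. Under Assumptions 1–2 and $(\mathrm C_\alpha)$, the criterion (3) attains the rate $\nu^{\theta_{\rm C}(\alpha)}$ if $\alpha\ne5/4$, and $\nu^{1/5}\ln(e/\nu)$ if $\alpha=5/4$.*

Thus $(\ln p/n)^{2/7}$ is attainable for arbitrary standardized features. The exponent exceeds the $1/7$ of [1] as soon as $\alpha>7/6$, a range that includes features with infinite variance.

### 3.3 Optimality analysis

**Theorem 5** *Consider one of the following input conditions and exponents:*

- *$q\in[1,2]$, $\|X\|_*\le1$ and $\theta=2/7$;*
- *$q\in[1,2]$, $(\mathrm N_\alpha)$ with $\alpha>0$, and $\theta=\theta_{\rm N}(\alpha)$;*
- *$q=1$, $(\mathrm C_\alpha)$ with $\alpha>1$, and $\theta=\theta_{\rm C}(\alpha)$.*

*There are $c,n_0>0$, depending only on $M,q,\alpha$, such that the following holds whenever $p\ge n\ge n_0$ and $\nu\le1$. For every estimator $\hat f$, linear or not, some distribution satisfies the input condition and Assumption 2, has a unique conditional mode $f^*(x)=w_*^Tx$ with $\|w_*\|_q=1$, and gives*
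$$P\big\{\mathcal R(f^*)-\mathcal R(\hat f)\ge c\,\nu^{\theta}\big\}\ge\tfrac12 .$$

The first case lies within the hypotheses of [1], so RMR is minimax optimal in its original setting. Theorems 2 and 4 are also optimal up to constants, except at $\alpha=4/5$ and $\alpha=5/4$ respectively. At those two values our bounds differ by the factor $\ln(e/\nu)$.

## 4 Conclusion

In high dimension, the optimal exponent for regularized modal regression with bounded inputs is $2/7$, and the original estimator attains it. With several bandwidths, it remains attainable if the input norm has more than $4/5$ moments or, for the $\ell_1$ penalty, if each feature has two. We also identified the optimal exponents below these thresholds.

As in [1], the guarantees concern global maximizers of nonconvex criteria, and we make no computational claim. The tuning uses $\alpha$ and $M$. Adaptation to these parameters and the two critical logarithms are left open.

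# Supplementary Material

## A Preliminaries

Below, $\epsilon_i$ are independent uniform signs and $g_i$ are independent standard Gaussian variables. In the upper bounds, $C$ depends only on $\phi,M,\alpha$ and may change from line to line. We use four known results, whose constants are absolute.

**(T1) Concentration [15].** Let $Z_i$ be independent. For each $f$ in a countable set, let $f_i(Z_i)$ be centered, with $|f_i|\le B$ and $\sum_iEf_i(Z_i)^2\le V$. Then $U=\sup_f|\sum_if_i(Z_i)|$ satisfies
$$P\{U>C(EU+\sqrt{Vu}+Bu)\}\le e^{-u}\qquad(u>0).$$
For a single $f$, Bernstein's inequality gives $P\{U>C(\sqrt{Vu}+Bu)\}\le2e^{-u}$.

**(T2) Contraction [16].** If $\psi_i$ is $\omega_i$-Lipschitz and $\psi_i(0)=0$, then for finite $T\subset\mathbb R^m$,
$$E\max_{t\in T}\Big|\sum_i\epsilon_i\psi_i(t_i)\Big|\le C\,E\max_{t\in T}\Big|\sum_ig_i\omega_it_i\Big|.$$

**(T3) Majorizing measures [17].** Every finite $T\subset\mathbb R^m$ has subsets $T_s$ with $|T_0|=1$ and $|T_s|\le2^{2^s}$ such that, with $t^{(s)}$ a point of $T_s$ nearest to $t$,
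$$\max_{t\in T}\sum_{s\ge0}2^{s/2}\|t-t^{(s)}\|_2\le C\,E\max_{t\in T}\sum_ig_it_i.$$

**(T4) Moments of sums [18].** For independent centered $\xi_j$ and $1\le\alpha\le2$, we have $E|\sum_j\xi_j|^\alpha\le2\sum_jE|\xi_j|^\alpha$.

Taylor's formula and Assumptions 1–2 give
$$|\rho_x'|\le2M,\qquad|\rho_x*\phi_\sigma-\rho_x|\le C\sigma^2,\qquad|(\rho_x*\phi_\sigma-\rho_x)''|\le2M.\tag{5}$$
Since $\int\phi^2\le\phi(0)$ and $\int(\phi')^2\le2L_\phi^2$, we also have
$$\int\phi_\sigma^2\le\frac C\sigma,\qquad\int\big(\phi_\sigma(y-s)-\phi_\sigma(y-s')\big)^2dy\le\frac C{\sigma^3}\min\{\sigma^2,(s-s')^2\}.\tag{6}$$

All three upper bounds use the following reduction.

**Proposition 1** *Let $A,B\ge0$, and suppose that $|\hat{\mathcal R}(w)-\mathcal R(w)|\le A\|w\|_q+B$ for all $w$. If $\lambda\ge A$, then $\mathcal R(w)-\mathcal R(\hat w)\le2\lambda\Omega(w)+2(A+B)$ for all $w$.*

**Proof:** Since $\|w\|_q\le1+\Omega(w)$, the deviation is at most $\lambda\Omega(w)+A+B$. Hence
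$$\mathcal R(\hat w)+A+B\ge\hat{\mathcal R}(\hat w)-\lambda\Omega(\hat w)\ge\hat{\mathcal R}(w)-\lambda\Omega(w)\ge\mathcal R(w)-2\lambda\Omega(w)-A-B.\qquad\blacksquare$$

## B Proof of Theorems 1 and 2

We first prove the contraction inequality for randomly shifted kernels. Splitting increments into a clipped part and a nonnegative remainder is a classical device in chaining [17]. Here the clipping level depends on the observation.

**Lemma 1** *Let $v_1,\dots,v_m$ be independent, with densities bounded by $\mu$, and independent of the signs. Let $T\subset\mathbb R^m$ be finite, and suppose that $b\in\mathbb R^m$ satisfies*
$$E\max_{t\in T}\Big|\sum_ig_i\omega_it_i\Big|\le\Big(\sum_i\omega_i^2b_i^2\Big)^{1/2}\qquad\text{for all }\omega\in\mathbb R^m.\tag{7}$$
*Then $Z(t)=\sum_i\epsilon_i\phi(v_i-t_i)$ satisfies*
$$E\max_{t\in T}|Z(t)|\le C\big(\sqrt\mu\,\|b\|_2+\sqrt{m\mu}+1\big).$$

**Proof:** Let $G=\sqrt\mu\|b\|_2+1$, and choose the integer $s_*\ge0$ with $2^{s_*}\le G<2^{s_*+1}$. Take the sets $T_s$ from (T3). By (7), every $t\in T$ satisfies
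$$\sqrt\mu\sum_s2^{s/2}\|t-t^{(s)}\|_2\le CG,\qquad\text{and hence}\qquad\mu\|t-t^{(s_*)}\|_2^2\le CG.\tag{8}$$

*Step 1: the chain up to level $s_*$.* By (6), $Z(t)-Z(t')$ has variance at most $C\mu\|t-t'\|_2^2$, and its summands are bounded by $\phi(0)$. Apply Bernstein's inequality at level $2^s(u+2)$ to each of the at most $2^{2^{s+1}}$ pairs in $T_s\times T_{s-1}$. With probability at least $1-Ce^{-u}$, all these pairs, for all $s\ge1$, satisfy
$$|Z(t)-Z(t')|\le C(u+2)\big(\sqrt\mu\,2^{s/2}\|t-t'\|_2+2^s\big).$$
Sum over $s\le s_*$, use (8), and integrate in $u$. Since $E|Z(t^{(0)})|\le C\sqrt{m\mu}$, we obtain
$$E\max_t|Z(t^{(s_*)})|\le C(G+\sqrt{m\mu}).$$

*Step 2: one cell.* Fix $c\in T_{s_*}$, and let $D_c=\{t-c:\ t\in T,\ t^{(s_*)}=c\}$. Put $\omega_i=(1+|v_i-c_i|)^{-1}$. The density bound gives
$$E\omega_i^2\le2\mu.\tag{9}$$
Let $[d]_i$ denote the number $d$ clipped to $[-\frac1{2\omega_i},\frac1{2\omega_i}]$, and define
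$$A_i(d)=\phi(v_i-c_i-[d]_i)-\phi(v_i-c_i),\qquad B_i(d)=\min\{1,4\omega_i^2d^2\}.$$
On the clipping interval, $1+|v_i-c_i-d|\ge1/(2\omega_i)$. Thus $A_i$ is $2L_\phi\omega_i$-Lipschitz. The function $B_i$ is $4\omega_i$-Lipschitz. Both vanish at zero and are bounded by $C$.

Since $B_i=1$ outside the clipping interval,
$$|\phi(v_i-c_i-d)-\phi(v_i-c_i)-A_i(d)|\le\phi(0)B_i(d).\tag{10}$$
By (8) and (9), each $\Delta\in D_c$ satisfies
$$\sum_iEA_i(\Delta_i)^2\le CG,\qquad\sum_iEB_i(\Delta_i)^2\le\sum_iEB_i(\Delta_i)\le CG.\tag{11}$$
Define
$$U_c=\max_{\Delta\in D_c}\Big|\sum_i\epsilon_iA_i(\Delta_i)\Big|,\qquad U_c'=\max_{\Delta\in D_c}\Big|\sum_i\big(B_i(\Delta_i)-EB_i(\Delta_i)\big)\Big|.$$
Then (10) and (11) give $|Z(c+\Delta)-Z(c)|\le U_c+\phi(0)U_c'+CG$ for all $\Delta\in D_c$.

Symmetrize $U_c'$, condition on $v$, and apply (T2) to both maxima. As $D_c\subset T-T$, (7) and (9) yield
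$$EU_c+EU_c'\le C\,E\Big(\sum_i\omega_i^2b_i^2\Big)^{1/2}\le CG.$$

*Step 3: all cells.* Apply (T1) at level $G+u$, with the variance bounds (11). This gives $U_c+U_c'\le C(G+u)$ outside an event of probability $2e^{-G-u}$. There are at most $2^{2^{s_*}}\le e^G$ cells. A union bound and integration in $u$ give $E\max_t|Z(t)-Z(t^{(s_*)})|\le CG$. Together with Step 1, this proves the lemma. $\blacksquare$

**Proposition 2** *Let $S\subset\mathbb R^p$ be measurable, $\pi\in(0,1]$ and $a\ge1$. Suppose that*
$$P\{X\in S\}\le\pi,\qquad E\big[\|X\|_*^2\mathbb 1_S(X)\big]\le4a^2\pi,\qquad\sigma:=(a^2\nu/\pi)^{1/7}\le1.$$
*For $u>0$, with probability at least $1-2e^{-u}$, all $w\in\mathbb R^p$ satisfy*
$$\Big|\frac1n\sum_{i:\,x_i\in S}\phi_\sigma(y_i-w^Tx_i)-E\big[\mathbb 1_S(X)\rho_X(w^TX)\big]\Big|\le C\pi\sigma^2(1+\|w\|_q)+\frac{Cu}{n\sigma^3}.$$

**Proof:** By (5), the bias of the empirical average is at most $C\pi\sigma^2$. For $R\ge1$, let $U_R$ be the supremum over $\|w\|_q\le R$ of its absolute deviation from its mean. By continuity and monotone convergence, it suffices to consider finite subsets of this ball.

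For fixed vectors $\xi_i\in\mathbb R^p$,
$$E\Big\|\sum_ig_i\xi_i\Big\|_*\le C\sqrt\kappa\,\Big\|\Big(\big(\textstyle\sum_i\xi_{ij}^2\big)^{1/2}\Big)_{j\le p}\Big\|_*\le C\sqrt\kappa\,\Big(\sum_i\|\xi_i\|_*^2\Big)^{1/2}.$$
For $q=1$, the first step is the Gaussian maximal inequality. For $q>1$, it follows from Jensen's inequality and $(E|g_1|^{q'})^{1/q'}\le\sqrt{q'}\le\sqrt{2\kappa}$. The second step is the triangle inequality in $\ell_{q'/2}$.

Symmetrize $U_R$ and condition on the inputs. Lemma 1 then applies to the indices with $x_i\in S$, with
$$v_i=y_i/\sigma,\qquad\mu=M\sigma,\qquad t_i=w^Tx_i/\sigma,\qquad b_i=C\sqrt\kappa\,R\|x_i\|_*/\sigma.$$
Averaging over the inputs gives
$$EU_R\le C\Big(R\sqrt{\frac{a^2\nu\pi}{\sigma^3}}+\sqrt{\frac\pi{n\sigma}}+\frac1{n\sigma}\Big)\le CR\pi\sigma^2,$$
where we used $1/n\le a^2\nu=\pi\sigma^7$.

By (6), we may apply (T1) with $V=C\pi/(n\sigma)$ and $B=C/(n\sigma)$. Take $R=2^j$ and level $u+j$, for $j=0,1,\dots$. With probability at least $1-2e^{-u}$, for all $j$,
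$$U_{2^j}\le C\Big(2^j\pi\sigma^2+\sqrt{\frac{\pi(u+j)}{n\sigma}}+\frac{u+j}{n\sigma}\Big)\le C\Big(2^j\pi\sigma^2+\frac{u+j}{n\sigma^3}\Big).$$
Finally, $j/(n\sigma^3)\le2^j\pi\sigma^2$, and each $w$ lies in one of these balls with $2^j\le2(1+\|w\|_q)$. $\blacksquare$

**Proof of Theorem 1:** Apply Proposition 2 with $S=\mathbb R^p$, $a=\pi=1$ and $u=\ln(2/\delta)$. Here $\sigma^2=\nu^{2/7}$ and $1/(n\sigma^3)\le\nu^{4/7}$. Proposition 1 gives (4). $\blacksquare$

**Proof of Theorem 2:** Let $r_n$ be the asserted rate and $u=\ln(4/\delta)$. By Markov's inequality, Proposition 2 applies to $S_l$ for $l\le J$, with $a=2^l$ and $\pi=2^{-\alpha l}$. Use it at level $u+l$. The total failure probability is at most $\delta$.

The inputs omitted from (2) contribute at most $M2^{-\alpha(J+1)}\le M\nu^{\alpha/(\alpha+2)}$ to $\mathcal R(w)$. Hence, for all $w$,
$$|\hat{\mathcal R}_{\rm N}(w)-\mathcal R(w)|\le C(1+\|w\|_q)\sum_{l=0}^J\nu^{2/7}2^{l(4-5\alpha)/7}+M\nu^{\frac\alpha{\alpha+2}}+C\sum_{l=0}^J\frac{u+l}{n\sigma_l^3}.$$
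Since $2^J\le\nu^{-1/(\alpha+2)}$, the first sum is at most $C\nu^{2/7}$ for $\alpha>4/5$, at most $C\nu^{2/7}\ln(e/\nu)$ for $\alpha=4/5$, and at most $C\nu^{\alpha/(\alpha+2)}$ for $\alpha<4/5$. The bandwidths grow geometrically, so the last sum is at most $Cu\nu^{4/7}\le Cur_n^2$. Proposition 1 gives (4). $\blacksquare$

## C Proof of Theorem 3

Let $A=(p-1)^{1/\alpha}\ge2n$ and $X=e_1+Ae_I$, where $I$ is uniform on $\{2,\dots,p\}$. Then $E|X_j|^\alpha=1$ for all $j$. Let $Y-1$ be independent of $X$, with a centered Gaussian density $\varphi$ whose variance is large enough for Assumption 2. Then $f^*(x)=x_1$.

Let $D$ be the set of values of $I$ in the sample. Replacing $w$ by
$$w-w_1e_1+\frac{w_1}A\sum_{j\in D}e_j$$
preserves every fitted value and decreases $\|w\|_1$ by at least $|w_1|/2$. Hence $\hat w_1=0$. The coordinates outside $D\cup\{1\}$ affect only the penalty, so they vanish as well.

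Consequently $\hat w^TX=0$ at a new input with probability at least $1-n/(p-1)\ge1/2$. The excess risk is therefore at least $(\varphi(0)-\varphi(1))/2$. $\blacksquare$

## D Proof of Theorem 4

Since $(\mathrm C_\alpha)$ implies $(\mathrm C_2)$ for $\alpha>2$, we assume $1<\alpha\le2$. The rounding is always independent of $(X,Y)$ and of the sample.

**Lemma 2** *Let $W_k'$ be an independent copy of $W_k$. Then $EW_k=w$, $E\|W_k\|_1=\|w\|_1$, and $(W_k+W_k')/2$ has the law of $W_{2k}$. Under $(\mathrm C_\alpha)$,*
$$E|(W_k-w)^TX|^\alpha\le4k^{1-\alpha}\|w\|_1.\tag{12}$$

**Proof:** The first three claims follow from the mean and the additivity of Poisson variables. If $N$ is Poisson with mean $m$, then $E|N-m|\le2m$ and $E|N-m|^2=m$. Hölder's inequality gives $E|N-m|^\alpha\le2m$. By (T4),
$$E_W|(W_k-w)^Tx|^\alpha\le4k^{1-\alpha}\sum_j|w_j||x_j|^\alpha.$$
Averaging over $X$ proves (12). $\blacksquare$

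The coupling in Lemma 2 turns each bracket in (3) into an average of second differences. For a function $F$ on $\mathbb R^p$, write
$$\mathrm DF(v,v')=F\Big(\frac{v+v'}2\Big)-\frac{F(v)+F(v')}2.$$

**Proposition 3** *Fix $k>0$, $\sigma\in(0,1]$ and $u>0$. With probability at least $1-12e^{-u}$, all $v,v'\in k^{-1}\mathbb Z^p$ satisfy*
$$|\mathcal R^\sigma_{\mathbf z}(v)-\mathcal R(v)|\le C\sigma^2+C\,\frac{\kappa k\|v\|_1+u}{n\sigma^3},\tag{13}$$
$$|\mathrm D\mathcal R^\sigma_{\mathbf z}(v,v')-\mathrm D\mathcal R(v,v')|\le C\sigma^{2-\alpha}E|(v-v')^TX|^\alpha+C\,\frac{\kappa k(\|v\|_1+\|v'\|_1)+u}{n\sigma^3}.\tag{14}$$

**Proof:** Fix $v,v'$ and put
$$Q=E\min\{\sigma^2,((v-v')^TX)^2\}\le\sigma^{2-\alpha}E|(v-v')^TX|^\alpha.$$
By (5), the second difference of $\rho_x*\phi_\sigma-\rho_x$ at two points $s,s'$ has absolute value at most $C\min\{\sigma^2,(s-s')^2\}$. Therefore
$$|E\,\mathrm D\mathcal R^\sigma_{\mathbf z}(v,v')-\mathrm D\mathcal R(v,v')|\le CQ.$$

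The quantity $\mathrm D\mathcal R^\sigma_{\mathbf z}(v,v')$ is an average of $n$ independent terms bounded by $\phi(0)/\sigma$. By (6) and $\rho_x\le M$, each has second moment at most $CQ/\sigma^3$. Bernstein's inequality shows that, with probability at least $1-2e^{-H}$, its deviation from its mean is at most
$$C\sqrt{\frac{QH}{n\sigma^3}}+\frac{CH}{n\sigma}\le CQ+\frac{CH}{n\sigma^3}.$$
Choose $H=\kappa k(\|v\|_1+\|v'\|_1)+u$. Since $\kappa=\ln(4p)$,
$$\sum_{v\in k^{-1}\mathbb Z^p}e^{-\kappa k\|v\|_1}=\Big(1+\frac2{4p-1}\Big)^p\le e^{2/3}<2.$$
A union bound proves (14) with failure probability at most $8e^{-u}$.

For (13), the bias is at most $C\sigma^2$ and the second moment of each term is at most $C/\sigma$. The same argument applies with $Q=\sigma^2$ and $H=\kappa k\|v\|_1+u$, and its failure probability is at most $4e^{-u}$. $\blacksquare$

**Proof of Theorem 4:** Let $r_n$ be the asserted rate. The definitions of $k_l$ and $\sigma_l$ give
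$$c_l:=\sigma_l^{2-\alpha}k_l^{1-\alpha}=\frac{\nu k_l}{\sigma_l^3}=\nu^{\frac{2-\alpha}{5-\alpha}}k_l^{\frac{5-4\alpha}{5-\alpha}},\qquad c_0=\sigma_0^2=\nu^{\frac{2(\alpha-1)}{6\alpha-5}}.\tag{15}$$
Let $u=\ln(24/\delta)$. Apply Proposition 3 with parameters $(k_l,\sigma_l,u+l)$ for $0\le l<\max\{J,1\}$. All its conclusions hold together with probability at least $1-\delta$.

On this event, fix any $w$. We compare (3) term by term with the identity
$$\mathcal R(w)=E_W\mathcal R(W_{k_0})+\sum_{l<J}\big[E_W\mathcal R(W_{k_{l+1}})-E_W\mathcal R(W_{k_l})\big]+\big[\mathcal R(w)-E_W\mathcal R(W_{k_J})\big].$$

*The first term.* Average (13) over $v=W_{k_0}$. By (15), the error is at most $Cc_0(1+\|w\|_1)+Cu/(n\sigma_0^3)$.

*The term of index $l$.* By Lemma 2, for both $F=\mathcal R$ and $F=\mathcal R_{\mathbf z}^{\sigma_l}$,
$$E_WF(W_{k_{l+1}})-E_WF(W_{k_l})=E_W\,\mathrm DF(W_{k_l},W_{k_l}').$$
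Also, (12) gives $E|(W_{k_l}-W_{k_l}')^TX|^\alpha\le16k_l^{1-\alpha}\|w\|_1$. Averaging (14) and using (15) bounds the error by $Cc_l\|w\|_1+C(u+l)/(n\sigma_l^3)$.

*The last term.* The bounds on $\rho_x'$ and $\rho_x''$ give
$$|\rho_x(s+d)-\rho_x(s)-\rho_x'(s)d|\le C\min\{d^2,|d|\}\le C|d|^\alpha.$$
Take $s=w^Tx$ and $d=(W_{k_J}-w)^Tx$. For each $x$, the linear term has mean zero. By (12) and $k_J\ge\nu^{-1/\alpha}$,
$$|\mathcal R(w)-E_W\mathcal R(W_{k_J})|\le Ck_J^{1-\alpha}\|w\|_1\le C\nu^{(\alpha-1)/\alpha}\|w\|_1.$$

*Summation.* The bandwidths grow by a factor of at least $2^{1/4}$ per level. Adding the three bounds gives
$$|\hat{\mathcal R}_{\rm C}(w)-\mathcal R(w)|\le C(1+\|w\|_1)\Big(c_0+\sum_{l<J}c_l+\nu^{\frac{\alpha-1}\alpha}\Big)+\frac{Cu}{n\sigma_0^3}.$$
By (15), the sequence $c_l$ is geometric, and $k_l<\nu^{-1/\alpha}$ for $l<J$. There are three cases.

- If $\alpha>5/4$, the sequence decreases, and $\sum_{l<J}c_l\le Cc_0$.
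- If $\alpha<5/4$, it increases, and $\sum_{l<J}c_l\le C\nu^{\frac{2-\alpha}{5-\alpha}-\frac{5-4\alpha}{\alpha(5-\alpha)}}=C\nu^{\frac{\alpha-1}\alpha}$.
- If $\alpha=5/4$, every term equals $\nu^{1/5}$, and $J\le C\ln(e/\nu)$.

In each case the large parenthesis is at most $Cr_n$. Finally, $\alpha\le2$ implies
$$\frac1{n\sigma_0^3}\le\nu^{\frac{3\alpha-2}{6\alpha-5}}\le c_0^2\le r_n^2.$$
Proposition 1 now gives (4). $\blacksquare$

## E Proof of Theorem 5

We follow the standard reduction from estimation to multiple testing [19]. Constants here depend only on $M,q,\alpha$. The parameters $k,\pi,h$ are chosen in Step 4.

*Step 1: coefficients.* Form $k$ disjoint groups of $b$ coordinates, where $b=2$ if $q>1$ and $b=\lfloor p/k\rfloor$ if $q=1$. Unused coordinates are zero. For $b\ge2$, a Hamming ball of radius $k/4$ in $\{1,\dots,b\}^k$ has at most
$$(b-1)^{k/4}\sum_{i\le k/4}\binom ki\le\big(1.76\,(b-1)^{1/4}\big)^k\le b^{7k/8}$$
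points. Greedy selection therefore gives at least $b^{k/8}$ words with pairwise distances greater than $k/4$.

Each word selects one coordinate in each group. Let $w$ equal $k^{-1/q}$ on the selected coordinates and zero elsewhere. These vectors form a set $\mathcal W$ with $\|w\|_q=1$ for all $w\in\mathcal W$ and $\ln|\mathcal W|\ge\frac k8\ln b$.

*Step 2: inputs.* With probability $1-\pi$, let $X=0$. Otherwise draw $X$ from one of two designs.

In the **dense design** with amplitude $A$, the $kb$ coordinates are independent signs times $A(kb)^{-1/q'}$. Given $X\ne0$, we have $\|X\|_*=A$, $|w^TX|\le A$, and $E(w^TX)^2\le A^2/k$. For distinct $w,w'\in\mathcal W$,
$$(w-w')^TX=Ab^{-1/q'}\Sigma/k,$$
where $\Sigma$ is a sum of $m>k/2$ independent signs and $b^{-1/q'}\ge2^{-1/2}$. Since $E\Sigma^4\le3m^2$, the Paley–Zygmund inequality gives $P\{\Sigma^2\ge m/2\}\ge1/12$. For this design, put $h=A/(6\sqrt k)$.

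In the **sparse design**, used only for $q=1$, choose one group uniformly. Its coordinates are independent signs times $kh$, and all others are zero. Given $X\ne0$, we have $w^TX=\pm h$, and distinct $w,w'$ give opposite values with probability at least $1/8$. Unconditionally, $E|X_j|^\alpha\le\pi k^{\alpha-1}h^\alpha$.

In both designs, distinct $w,w'\in\mathcal W$ satisfy
$$P\{|(w-w')^TX|\ge2h\}\ge\pi/12.\tag{16}$$

*Step 3: outputs.* We define the joint law $P_w$ in one of two ways.

The **bump model** is used when $|w^TX|\le1$ and $h\le1$. By dilating a smooth density with a flat top, choose a density $\rho^0$ with $|(\rho^0)''|\le M/2$ that equals its maximum $m_0\le M/2$ on $[-2,2]$. Choose a smooth function $\eta$ supported in $[-1,1]$, with $\int\eta=0$, $|\eta|\le m_0$, $|\eta''|\le M/2$, and a unique maximum $\eta(0)>0$. Set
$$\rho_x(y)=\rho^0(y)+h^2\eta\Big(\frac{y-w^Tx}h\Big).$$
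This density satisfies Assumption 2 and has unique mode $w^Tx$. Its Kullback–Leibler divergence from $\rho^0$ is at most its $\chi^2$ divergence, which is at most $Ch^5$.

The **Gaussian model** is used with the dense design when $A=\sqrt k$, so that $h=1/6$. Set $\rho_x(y)=\varphi(y-w^Tx)$, with $\varphi$ as in Section C, and take $\rho^0=\varphi$. The divergence of $\rho_x$ from $\rho^0$ is at most $C(w^Tx)^2$, whose conditional mean given $X\ne0$ is at most $C$.

In either model, let $Q$ have the same input law, the conditional density $\rho^0$ when $X\ne0$, and the conditional density common to all $P_w$ when $X=0$. Then
$$\mathrm{KL}(P_w\|Q)\le C\pi h^5.\tag{17}$$
In both models, $\rho_x(w^Tx)-\rho_x(y)$ is nonnegative, and it is at least $ch^2$ when $|y-w^Tx|\ge h$. Write $\mathcal E_w(f)$ for the excess risk under $P_w$. By (16), every measurable $f$ satisfies
$$\mathcal E_w(f)+\mathcal E_{w'}(f)\ge c\pi h^2\qquad(w\ne w').\tag{18}$$

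*Step 4: parameters.* Let $k=\lceil K\nu^{-\gamma}\rceil$ for a large constant $K$, and use one row of the table.

| Design | Outputs | $\pi$ | $h$ | $\gamma$ | Input condition | Order of $\pi h^2$ |
|---|---|---|---|---|---|---|
| dense, $A=1$ | bump | $1$ | $\frac1{6\sqrt k}$ | $\frac27$ | $\lVert X\rVert_*\le1$ | $\nu^{2/7}$ |
| dense, $A=\sqrt k$ | Gaussian | $k^{-\alpha/2}$ | $\frac16$ | $\frac2{\alpha+2}$ | $(\mathrm N_\alpha)$ | $\nu^{\alpha/(\alpha+2)}$ |
| sparse | bump | $1$ | $k^{-(\alpha-1)/\alpha}$ | $\frac\alpha{6\alpha-5}$ | $(\mathrm C_\alpha)$ | $\nu^{2(\alpha-1)/(6\alpha-5)}$ |
| sparse | bump | $k^{1-\alpha}$ | $1$ | $\frac1\alpha$ | $(\mathrm C_\alpha)$ | $\nu^{(\alpha-1)/\alpha}$ |

In every row, $0<\gamma<1$ and $\pi h^5\le k^{1-1/\gamma}$. Hence (17) gives
$$n\,\mathrm{KL}(P_w\|Q)\le CK^{-1/\gamma}k\kappa.$$

Next, $k\le2Kn^\gamma\le2Kp^\gamma$. If $n_0$ is large enough in terms of $K$ and $\gamma$, then $\lfloor p/k\rfloor\ge\max\{2,p^{(1-\gamma)/2}\}$. The groups therefore fit in $\mathbb R^p$, and $\ln|\mathcal W|\ge c_1k\kappa$ with $c_1>0$ independent of $K$.

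By Fano's inequality, any rule that selects an element of $\mathcal W$ from the sample errs, under some $P_w$, with probability at least
$$1-\frac{n\max_w\mathrm{KL}(P_w\|Q)+\ln2}{\ln|\mathcal W|}\ge1-\frac{CK^{-1/\gamma}+K^{-1}}{c_1}\ge\frac12,$$
provided $K$ is large enough. Apply this to the rule that selects a minimizer of $w\mapsto\mathcal E_w(\hat f)$. Whenever it errs, (18) gives $\mathcal E_w(\hat f)\ge c\pi h^2/2$ for the true $w$.

Each row thus yields the lower bound in its last column. The first row satisfies all three input conditions of the theorem. Taking the largest bound among the rows that satisfy a given condition gives $c\nu^\theta$. $\blacksquare$
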